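# THE ADAPTIVE RANDOM SCAN GIBBS SAMPLER CAN BE TRANSIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Random Scan Gibbs Sampler (ARSGS) of Chimisov, Łatuszyński and Roberts learns its selection probabilities from the empirical covariance of its own output. They proved ergodicity for a modified algorithm, assuming geometric ergodicity. One might hope that the original algorithm converges whenever the non-adaptive sampler does.

We show that it need not. In every sufficiently high dimension we construct a compactly supported density, of any prescribed finite smoothness, on which all Gibbs samplers with fixed positive weights converge at a prescribed polynomial rate. The coordinate-wise ARSGS, with the tuning used by its authors and started from stationarity, nevertheless escapes to the zero set of the density with probability close to one.

The construction covers all step sizes with $ma_m\to\infty$, provided that the lower bound on the weights is small and the algorithm's decreasing random perturbations are at least as large as its steps. The order $1/m$ is critical. If $ma_m\to0$, the ARSGS converges from every absolutely continuous initial law, for every target whose Gibbs sampler is irreducible.

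## 1. Introduction

The Random Scan Gibbs Sampler (RSGS) is a standard way of simulating from a distribution $\pi$ on $\mathbb R^d$. Given a probability vector $p$, it picks coordinate $i$ with probability $p_i$ and redraws it from its full conditional. Its kernel is
$$P_p=\sum_{i=1}^d p_i\,Pr_i ,$$
where $Pr_i$ is the update of coordinate $i$. Well-chosen weights can be much better than uniform ones [5, 12], but they depend on features of $\pi$ that are not known beforehand.

Chimisov, Łatuszyński & Roberts [5] proposed to learn the weights during the run. Their ARSGS estimates the covariance of $\pi$ and takes steps of size $a_m$ towards the weights that would be optimal for a Gaussian target with that covariance. They recommend it for routine use. Their ergodicity theorem (Theorem 13 of [5]) assumes a geometrically ergodic RSGS and concerns a variant that adapts only inside a given set. They note that they have no proof for the ARSGS itself.

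An adaptive chain is ergodic under the diminishing adaptation and containment conditions of Roberts & Rosenthal [13]. The first is built into the ARSGS. The second holds if the RSGS is uniformly ergodic [10], and is otherwise usually derived from a geometric or subgeometric drift condition shared by all the kernels [2, 3, 4].

Without such assumptions adaptation can fail [3, 10, 13]; see also the adversarial chains of [6]. The closest earlier result is Example 3.1 of Łatuszyński, Roberts & Rosenthal [10], a transient adaptive Gibbs sampler on an unbounded, heavy-tailed staircase. Its adaptation rule is written for the purpose: it inspects the current state and favours the coordinate that leads outwards. Such an example does not tell us whether a rule designed to help can fail. Indeed, for the Adaptive Metropolis algorithm, learning the covariance is known to be stable under tail conditions [14].

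Here the rule is fixed to be the ARSGS, and only the target is ours to choose. Theorem 6 gives a compactly supported $C^r$ density on which every RSGS with positive weights converges at rate $n^{-r}$, while the ARSGS satisfies $\pi(X_n)\to0$ with probability at least $1-\delta$. The numbers $r$ and $\delta$ are arbitrary, and the dimension must be large. The tuning conditions (T1)–(T3) below include the choice $a_m\sim(\log m)/m$ made in [5].

The target is a network of cells joined by rarely used passages. The correlations inside a cell persuade the algorithm to favour the coordinates of the passage ahead and to neglect those of the passage behind. The ARSGS then acts as a Maxwell's demon and pumps the chain into regions of ever smaller mass. We take the idea of pumping by means of the weights from [10]. The new difficulty is that an empirical covariance has a long memory, so each signal must outweigh the whole past within a bounded state space.

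Theorem 7 is a converse. Weights that stay bounded below and move by $o(1/n)$ at time $n$ cannot destroy convergence from an absolutely continuous start. This holds for any adaptation rule and any irreducible RSGS, with no drift condition.

Section 2 recalls the algorithm and describes its response to a strong correlation. The target is built in Section 3, and transience is proved in Section 4. Section 5 treats slow adaptation, and Section 6 lists what remains open. Proofs of the auxiliary statements are collected in the Supplementary Material, Section 7.

## 2. The ARSGS under a dominant correlation

Let
$$\Delta^\epsilon=\Big\{w\in\mathbb R^d:\ w_1,\dots,w_d\ge\epsilon,\quad w_0:=1-\textstyle\sum_{i=1}^dw_i\ge\epsilon\Big\}.$$
Vectors in $\mathbb R^{d+1}$ are indexed by $0,\dots,d$, and $W={\rm diag}(w_0,\dots,w_d)$. For a positive definite $\Sigma$ with inverse $Q$, define the $(d+1)\times(d+1)$ matrices
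$$\widetilde\Sigma={\rm diag}\Big(1,\ \big(\sqrt{Q_{ii}Q_{jj}}\,\Sigma_{ij}\big)_{i,j=1}^d\Big),\qquad M(\Sigma,w)=W^{-1/2}\widetilde\Sigma W^{-1/2}.$$
The second is the matrix $L^{\rm T}\Sigma^{\rm ext}L$ of [5]. We also put
$$\widehat\Sigma_n=\frac1n\Big(\sum_{l=0}^nX_lX_l^{\rm T}-(n+1)\overline X_n\overline X_n^{\rm T}\Big),\qquad g(z,w)=\Big(\frac{z_i^2}{w_i}-\frac{z_0^2}{w_0}\Big)_{i=1}^d,$$
where $\overline X_n$ is the sample mean. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

We study the main version (the one using $z$) of Algorithm 5 of [5], with coordinate-wise updates and a constant batch length $k$.

> **Algorithm 1: ARSGS.** Choose $X_0$, $w^0\in\Delta^\epsilon$ and a unit vector $z_0\in\mathbb R^{d+1}$. For $m=0,1,\dots$:
>
> 1. Run RSGS($p^m$) for $k$ steps, where $p^m=w^m/(w^m_1+\dots+w^m_d)$.
> 2. Set $M_m=M(\widehat\Sigma_{(m+1)k},w^m)$.
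> 3. Draw $\xi_{m+1}$ uniformly from the unit sphere. Let $z_{m+1}$ be $M_mz_m+b_{m+1}\xi_{m+1}$, normalised to unit length.
> 4. With $g=g(z_{m+1},w^m)$, let $w^{m+1}$ be the Euclidean projection of $w^m+a_{m+1}g/|g|_1$ onto $\Delta^\epsilon$.

An update that is undefined, for instance because $\widehat\Sigma_n$ is still singular, is skipped. We consider the following tuning conditions.

**(T1)** $0<\epsilon\le d^{-2}$.

**(T2)** $0\le a_m\le b_m$, and $b_m$ decreases to zero.

**(T3)** $ma_m\to\infty$.

They hold for the values chosen in Section 8.1 of [5],
$$\epsilon=\frac1{d^2},\qquad a_m=b_m=\frac{\log(50\sqrt d+m)}{50\sqrt d+m}.\tag{1}$$

**Definition.** Let $T\subset\{1,\dots,d\}$ have three elements, and let $1_T$ be its indicator vector. A matrix $\Sigma\succeq\epsilon^{14}I$ is *$T$-dominated* if
$$\widetilde\Sigma=R\,1_T1_T^{\rm T}+E\quad\text{with } R\ge\epsilon^{-7},\ \|E\|\le5 .$$
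The weights $w$ are *$T$-locked* if $w_i\ge1/5$ for $i\in T$ and $w_i=\epsilon$ for all other $i\in\{0,\dots,d\}$.

**Lemma 1.** *Assume (T1)–(T3), let $\epsilon$ be below a suitable absolute constant, and let the chain take values in $[-2,2]^d$. Fix $\eta>0$. Given $m_1$, let $m_2\le\infty$ be the first $m\ge m_1$ for which $\widehat\Sigma_{(m+1)k}$ is not $T$-dominated. Conditionally on the run before iteration $m_1$, the probability that*
$$w^m\text{ is $T$-locked for all } m \text{ with }(1+\eta)m_1\le m\le m_2$$
*tends to one as $m_1\to\infty$, uniformly over targets and histories.*

**Remark.** The weights react to the noise $\xi_m$, and under (1) they move as fast as the noise does. We must therefore rule out feedback that holds $z_m$ near a wrong eigenvector. This is why $T$ has an odd number of elements.

## 3. The target distribution

Fix an integer $r\ge1$ and $\delta\in(0,1)$. Set
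$$K=160(r+2),\qquad T_j=\{3j-2,3j-1,3j\}\quad(j=1,\dots,K),\qquad \tau_t=N\epsilon^{-34t}.$$
Let $d\ge3K+2$ and assume (T1)–(T3). We take $\epsilon$ small in terms of $r$ and $\delta$, and then $N$ large in terms of all the other parameters.

**Cells and rooms.** We first build a rooted tree whose vertices are called *cells*. A *room* is a path of $K$ cells, of *types* $1,\dots,K$. Every cell has a *main edge*. It leads to the next cell of the room or, from type $K$, to the first cell of a new room.

Every room has a *credit*, which is zero for the root room. In a room of positive credit, each cell also has a *spare edge* to the first cell of a new room. The credit of a new room is that of its parent plus one if it is reached by a main edge, and minus one if it is reached by a spare edge.

The *level* of a room is its generation, the root room having level 0. Credits are non-negative, so at least $t/2$ of the $t$ changes of room on the way to level $t$ use main edges.

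Let $c(v)=1$ for the root cell. For any other cell $v$, with parent $v^-$, let
$$c(v)=\begin{cases}\epsilon^{1/2}c(v^-)&\text{if $v$ has type }j\ge2,\\ \epsilon^{-4}c(v^-)&\text{if $v$ has type }1.\end{cases}$$

**Bridges and labels.** Insert a vertex, called a *bridge*, in the middle of every edge. A bridge has the level of its parent cell. Colour the two halves of each edge by coordinates, starting from the parent. The colours are $3j-2$ and $3j-1$ for the main edge of a cell of type $j$, and $d-1$ and $d$ for a spare edge. Half-edges that meet have different colours. At a cell of type $j$, only the main edge has its colour in $T_j$.

For a cell or bridge $v$, let ${\rm lab}_i(v)$ be the last half-edge of colour $i$ on the path from the root to $v$, or the empty label if there is none. Two vertices have different $i$-th labels exactly when the path between them contains colour $i$. Thus neighbours differ in one label, and all other pairs differ in at least two.

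**Signals.** Let $\nu_j$ be the following mixture on $\mathcal Y=\{-1,0,1\}^d$:

- with probability $\frac32\epsilon^{13}$, a uniform point of $\mathcal Y$;
- with probability $\epsilon^3$, the vector $\pm1_{T_j}$ with a fair sign;
- with probability $\frac14$, independent fair signs on $T_1\cup\dots\cup T_{j-1}$ and zeros elsewhere;
- with the remaining probability, the origin.

It has full support, mean zero, $\nu_j(0)\ge\frac12$, and covariance
$$\Sigma_j=\epsilon^{13}I+\epsilon^3\,1_{T_j}1_{T_j}^{\rm T}+\tfrac14\,{\rm diag}\big(1_{T_1\cup\dots\cup T_{j-1}}\big).\tag{2}$$
The second term attracts the weights to $T_j$. The third masks the correlations recorded in the earlier cells of the room.

**The discrete target.** A cell $v$ of type $j$ and level $t$ carries the states $(v,y)$, $y\in\mathcal Y$, with masses $\tau_tc(v)\nu_j(y)$. We call $(v,0)$ its *hub*. A bridge $\beta$ with parent cell $v$ carries the single state $(\beta,0)$, of mass $c(v)$. The $i$-th coordinate of a state $(v,y)$ is the pair $({\rm lab}_i(v),y_i)$.

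In a cell $v$, a Gibbs update of coordinate $i$ chooses, in proportion to mass, among the three states of $v$ with the given $y_{-i}$. If $y_{-i}=0$ and a half-edge of colour $i$ meets $v$, the adjacent bridge is a fourth option. For $N\ge2\epsilon^{-1/2}$, the RSGS with weights $p$ therefore has the following properties. In (P1) and (P2), $t$ is the level of the cell and $i$ is the colour joining it to the bridge.

**(P1)** From any state of a cell, a given adjacent bridge is entered with probability at most $2\rho p_i/\tau_t$. Here $\rho=1$ for the main and spare bridges. For the bridge towards the parent, $\rho=\epsilon^{-1/2}$ if the type is at least 2, and $\rho=\epsilon^4$ if the type is 1.

**(P2)** From a hub, the main bridge is entered with probability at least $p_i/(2\tau_t)$. The same holds for the spare bridge, if there is one.

**(P3)** From a bridge, an update of either of its two colours leads to the corresponding cell with probability at least $1/2$.

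**The density.** Number the labels $q=1,2,\dots$ in order of level, starting with the empty one. Represent the pair $(q,y_i)$ by the interval
$$y_i+\Big(\frac{\epsilon^{30}}{q+1},\frac{\epsilon^{30}}q\Big).$$
These intervals are disjoint, so the states become disjoint boxes in $[-2,2]^d$.

Fix a $C^\infty$ probability density that is positive exactly on $(0,1)$. Spread the mass of each state over its box by a product of rescaled copies of this density, and normalise to obtain $\pi$. A Gibbs update for $\pi$ performs the discrete update above and then redraws $x_i$ within its interval. We use the discrete vocabulary for both chains.

**Proposition 2.** *For $\epsilon$ small and $N$ large, the following hold.*

*(i) The total mass is finite, and the root cell has probability at least $1-\delta$.*

*(ii) $\pi\in C^r(\mathbb R^d)$, and the supremum of $\pi$ over the boxes of level $t$ tends to zero as $t\to\infty$.*

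*(iii) If $\pi(x)>0$ and all $p_i>0$, then $\|P_p^n(x,\cdot)-\pi\|_{TV}=O(n^{-r})$.*

## 4. Transience of the Adaptive Gibbs Sampler

Run the ARSGS on $\pi$ from a point of the root cell. The *current room* is the room of the last cell occupied. A *visit* is a maximal time interval on which the current room does not change. Put $u_t=\lceil\epsilon^{-3}\tau_t\rceil$. Let $Y_l$ be the $\mathcal Y$-component of $X_l$, and let $j(l)$ be the type of the last cell occupied up to time $l$.

The first lemma says that the signals are received accurately.

**Lemma 3.** *Let $S$ be a stopping time within a visit to a room of level $t$, and let $S'$ be the start of the next visit. Given the past at $S$, the following event has probability $1-o(1)$ as $N\to\infty$, uniformly in $t$ and in the past: for all $S\le n\le\min(S',S+u_t)$, each of the sums*
$$\sum_{l=S}^{n-1}Y_l,\qquad\sum_{l=S}^{n-1}\big(Y_lY_l^{\rm T}-\Sigma_{j(l)}\big),\qquad\sum_{l=S}^{n-1}\big(I_{\{X_l\text{ is at a hub}\}}-\nu_{j(l)}(0)\big)$$
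*has norm at most $\epsilon^{30}\tau_t$.*

Spare edges let the chain recover from mistakes. They carry it to the next level however the weights behave.

**Lemma 4.** *Consider a visit to a room of level $t$ and positive credit. Given the past at its start, its duration $D$ satisfies ${\rm P}(D>qu_t)\le(13\epsilon)^q$ for all integers $q\ge1$. The visit ends in the parent room with probability at most $4\epsilon$.*

If the past is short compared with the time scale of the room, the adaptation drives the chain along the main edges.

**Lemma 5.** *Suppose that a visit to a room of level $t$ starts in the first cell at a time $S\le\epsilon^{30}\tau_t$. Given the past, with probability at least $1-400K\epsilon^{1/4}$ it ends within $\tau_t/\epsilon$ steps through the main edge of the last cell.*

These lemmas combine to give our main result.

**Theorem 6.** *For every integer $r\ge1$ and $\delta\in(0,1)$ there is $\epsilon_0>0$ with the following property. Let $d\ge500(r+2)$, $k\ge1$ and $\epsilon\le\epsilon_0$, and assume (T1)–(T3). Then there are a probability density $\pi\in C^r(\mathbb R^d)$, supported in $[-2,2]^d$, and a set $\mathcal C$ of probability at least $1-\delta$, such that:*

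*(a) $\|P_p^n(x,\cdot)-\pi\|_{TV}=O(n^{-r})$ whenever $\pi(x)>0$ and all $p_i>0$;*

*(b) for all $X_0\in\mathcal C$, $w^0$ and $z_0$, Algorithm 1 satisfies*
$${\rm P}\big(\pi(X_n)\to0\big)\ge1-\delta,\qquad\liminf_{n\to\infty}\|\mathcal L(X_n)-\pi\|_{TV}\ge1-\delta .$$

*In particular, this holds for the tuning (1) in all sufficiently large dimensions.*

**Proof of Theorem 6.** Take the target of Section 3, and let $\mathcal C$ be the union of the boxes of the root cell. Proposition 2 gives everything except (b). The second claim in (b) follows from the first by testing on the sets $\{x:\pi(x)<\eta\}$ and letting $\eta\to0$. By Proposition 2(ii), it suffices to show that the level tends to infinity with probability at least $1-\delta$.

Number the visits $\ell=0,1,\dots$, with levels $t_\ell$ and durations $D_\ell$. We define integers $F_\ell\ge0$ recursively. Call $\ell$ *fresh* if
$$F_i+\dots+F_{\ell-1}\le(\ell-i)/6\quad\text{for all }i<\ell.$$
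Call visit $\ell$ *faultless* if $D_\ell\le u_{t_\ell}$, it ends in a child room, and, in case $\ell$ is fresh, it ends through a main edge. Put $F_\ell=0$ for a faultless visit and $F_\ell=\lceil D_\ell/u_{t_\ell}\rceil\ge1$ otherwise.

Let $\delta_0=400K\epsilon^{1/4}$, and take $\epsilon$ so small that $\delta_0\le\delta/2$. By Lemma 5, $F_0=0$ with probability at least $1-\delta_0$. Condition on this event. Let $\ell^*\le\infty$ be the first $\ell\ge1$ whose room has credit zero, and reset $F_\ell=0$ for $\ell\ge\ell^*$.

**Step 1. Fresh visits start early.** Let $1\le\ell<\ell^*$ be fresh. Then $F_{\ell-1}=0$, so the visit starts in a first cell. A faultless visit raises the level by one, and any other lowers it by at most one. Hence, for $i<\ell$,
$$t_i+F_i\le t_\ell-(\ell-i)+3(F_i+\dots+F_{\ell-1})\le t_\ell-(\ell-i)/2 .$$
Also $D_i\le\max(1,F_i)\,u_{t_i}\le2\epsilon^{-3}\tau_{t_i+F_i}$. So the visit starts no later than
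$$2\epsilon^{-3}\tau_{t_\ell}\sum_{q\ge1}\epsilon^{34\lceil q/2\rceil}\le\epsilon^{30}\tau_{t_\ell},$$
and Lemma 5 applies to it.

**Step 2. Faults are rare.** By Step 1 and Lemmas 4 and 5, given the past,
$${\rm P}(F_\ell\ge1)\le\delta_0,\qquad{\rm P}(F_\ell>q)\le(13\epsilon)^q\quad(q\ge1).$$
Choose $\theta=\theta(\delta)$ with $\sum_{\ell\ge1}e^{-\theta\ell/56}\le\delta/2$. For small $\epsilon$, the conditional expectation of $e^{\theta F_\ell}$ is at most $e^{\theta/56}$. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$,
$$F_0+\dots+F_{\ell-1}\le\ell/28\quad\text{for all }\ell\ge1.\tag{3}$$

**Step 3. The credit grows.** At most $6(F_0+\dots+F_{\ell-1})$ indices below $\ell$ fail to be fresh. This is the usual covering argument. Take the largest non-fresh index $\ell'<\ell$, and $i<\ell'$ with $\ell'-i<6(F_i+\dots+F_{\ell'-1})$. Discard the indices $i+1,\dots,\ell'$, and repeat with the largest non-fresh index not exceeding $i$. The sums used are disjoint, which proves the claim.

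Assume (3), and let $1\le\ell\le\ell^*$ be finite. All but at most $7\ell/28=\ell/4$ of the first $\ell$ visits are fresh and faultless. Each of these raises the credit by one, and the others lower it by at most one. Thus the room of visit $\ell$ has credit at least $\ell/2$. It follows that $\ell^*=\infty$. Since the level is at least the credit, it tends to infinity. $\square$

**Remarks.**

**1)** A stationary start does not help. If $X_0\sim\pi$, then $\pi(X_n)\to0$ with probability at least $1-2\delta$.

**2)** The law of large numbers fails for a compactly supported $C^r$ function, namely $f=\pi$. Its sample averages tend to zero on the event in (b), whereas $\int\pi^2>0$.

**3)** A cell of level $t$ is left with probability $O(1/\tau_t)$ per step, so the RSGS has no spectral gap and Theorem 13 of [5] does not apply. The modified algorithm of that theorem coincides with the ARSGS when its adaptation set is $[-2,2]^d$. Restricting adaptation to a bounded set is therefore not a safeguard by itself.

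## 5. Ergodicity under slow adaptation

We now show that the order $1/m$ in (T3) cannot be lowered. In this section $\pi$ is an arbitrary distribution on $\mathbb R^d$, and $\Gamma$ is the set of probability vectors with entries at least $\epsilon$, for any fixed $\epsilon>0$. An *adaptive RSGS* is a process $(X_n,\gamma_n)$ in $\mathbb R^d\times\Gamma$, adapted to a filtration $(\mathcal F_n)$, with $\gamma_0$ deterministic and
$${\rm P}(X_{n+1}\in\cdot\mid\mathcal F_n)=P_{\gamma_n}(X_n,\cdot).$$

**Theorem 7.** *Suppose that the RSGS with uniform weights is $\pi$-irreducible. Consider an adaptive RSGS with $\mathcal L(X_0)\ll\pi$ and $|\gamma_n-\gamma_{n-1}|\le\alpha_n$, where $\alpha_n$ is deterministic and $n\alpha_n\to0$. Then*
$$\|\mathcal L(X_n)-\pi\|_{TV}\to0 .$$
*In particular, for such targets and initial laws, Algorithm 1 with a fixed $w^0$ converges whenever $ma_m\to0$.*

The proof uses the analytic dependence of the kernel on the weights. Write $\|\cdot\|$ for the norm of $L_2(\pi)$, on which each $Pr_i$ is an orthogonal projection. For $p\in\mathbb C^d$, put
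$$A_p=\sum_ip_i(I-Pr_i),\qquad P_p=I-A_p,\qquad[f]^2=\sum_i\|(I-Pr_i)f\|^2 .$$

**Lemma 8.** *There is $C=C(\epsilon)$ such that, if $p^\circ\in\Gamma$, $p\in\mathbb C^d$ and $\max_i|p_i-p^\circ_i|\le\epsilon/6$, then for all $l\ge0$ and $f\in L_2(\pi)$,*
$$[P_p^lf]\le C\rho_l(f),\qquad\|A_pP_p^lf\|\le\frac{C\rho_l(f)}{\sqrt{l+1}},\qquad\text{where }\rho_l(f)=\min\Big\{[f],\frac{\|f\|}{\sqrt{l+1}}\Big\}.$$

**Proof of Theorem 7.** Test functions are real and bounded. Constants $C$ depend neither on the test function nor on time.

**Step 1. The initial law.** Let $P$ be the kernel with uniform weights. By $\pi$-irreducibility and Theorem 5.2.1 of [11], there are a set $D$ with $\pi(D)>0$, an integer $h$ and $\theta>0$ such that $P^h(x,\cdot)\ge\theta\pi(\cdot\cap D)$ for all $x\in D$. The sets
$$U_q=\Big\{x:\ \frac{{\rm d}\mathcal L(X_0)}{{\rm d}\pi}(x)\le q,\quad\sum_{i\le q}P^i(x,D)\ge\frac1q\Big\}$$
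satisfy ${\rm P}(X_0\in U_q)\to1$. By conditioning, we may assume that $\nu=\mathcal L(X_0)$ has a bounded density and is concentrated on one $U_q$.

On this set $\sum_{i\le q}P^{i+h}(x,\cdot)\ge(\theta/q)\pi(\cdot\cap D)$. Moreover,
$$\iint(f(x)-f(y))^2\,\pi({\rm d}x)P^j(x,{\rm d}y)=2\langle f,(I-P^j)f\rangle\le2j[f]^2 .$$
Hence $\int\!\int_D(f(x)-f(y))^2\,\pi({\rm d}y)\,\nu({\rm d}x)\le C[f]^2$, and therefore
$$\nu(|f-\nu(f)|)\le C[f].\tag{4}$$

**Step 2. Dependence on the weights.** Put $\varphi_l(p)=\nu(P_p^lf)$ and $H_l(x,p)=P_p^lf(x)-\varphi_l(p)$. We claim that there is a bounded function $G_l\ge0$ such that, for $p,p'\in\Gamma$,
$$|H_l(x,p)-H_l(x,p')|\le G_l(x)\,|p-p'|,\qquad[G_l]+\nu(G_l)\le C\rho_l(f).\tag{5}$$

Cover the convex set $\Gamma$ by finitely many cubes of half-side $\epsilon/12$ with centres $p^\circ\in\Gamma$. Around each centre, expand the polynomial $P_p^lf=\sum_\kappa f_\kappa\,(6(p-p^\circ)/\epsilon)^\kappa$ over multi-indices $\kappa$. Cauchy's formula and Lemma 8 give $[f_\kappa]\le C\rho_l(f)$. Differentiating term by term, we obtain the first part of (5) with
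$$G_l=C\sum_{p^\circ}\sum_\kappa|\kappa|_12^{-|\kappa|_1}\,|f_\kappa-\nu(f_\kappa)| .$$
The second part follows from (4) and the inequality $[\,|u|\,]\le[u]$.

Next, let $\chi_l(p)=\varphi_{l+1}(p)-\varphi_l(p)=-\nu(A_pP_p^lf)$. As $\nu$ has a bounded density, Lemma 8 and Cauchy's formula give, on $\Gamma$,
$$|\chi_l(p)|\le\frac{C[f]}{\sqrt{l+1}},\qquad|\chi_l(p)-\chi_l(p')|\le\frac{C\|f\|}{l+1}\,|p-p'| .\tag{6}$$

**Step 3. An a priori bound.** Conditioning on $\mathcal F_i$ shows that, for $0\le i<n$,
$$\mathbb EH_{n-i-1}(X_{i+1},\gamma_i)-\mathbb EH_{n-i}(X_i,\gamma_i)=\mathbb E\chi_{n-i-1}(\gamma_i).$$
Summing over $i$ and using $\mathbb EH_n(X_0,\gamma_0)=0$, we get
$$\mathbb Ef(X_n)-\nu(f)=\sum_{i=0}^{n-1}\mathbb E\chi_{n-i-1}(\gamma_i)+\sum_{i=1}^{n-1}\mathbb E\big(H_{n-i}(X_i,\gamma_i)-H_{n-i}(X_i,\gamma_{i-1})\big).\tag{7}$$

Let $\beta_n$ be the least constant such that $|\mathbb Ef(X_n)-\nu(f)|\le\beta_n[f]$ for all bounded $f$. Applying this definition to $G_l$ and using (5) gives
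$$\mathbb EG_l(X_i)\le C(1+\beta_i)\rho_l(f).\tag{8}$$
Thus (5)–(8) yield
$$\beta_n\le C\sqrt n+C\sum_{i=1}^{n-1}\alpha_i(1+\beta_i).$$
In particular all $\beta_n$ are finite. Eventually $C\alpha_i\le1/(4i)$, and $\sum_{i<n}\sqrt i/(4i)\le\sqrt n/2$. Induction therefore gives $\beta_n=O(\sqrt n)$.

**Step 4. Convergence.** Let $|f|\le1$. By (5), (8) and Step 3, the second sum in (7) is bounded in absolute value by a constant times
$$\omega_n=\sum_{i=1}^n\frac{i\alpha_i}{\sqrt{i(n-i+1)}} .$$
We have $\omega_n\to0$, because $i\alpha_i\to0$, the sums $\sum_i(i(n-i+1))^{-1/2}$ are bounded, and each fixed term vanishes as $n\to\infty$.

In the first sum of (7), replace every $\gamma_i$ by $\gamma_n$. By (6) and the Cauchy–Schwarz inequality, the error is at most
$$C\sum_{j=1}^n\alpha_j\sum_{l=n-j+1}^n\frac1l\le C\sum_{j=1}^n\alpha_j\sqrt{\frac{2j}{n-j+1}}=O(\omega_n).$$
The sum then telescopes, leaving $\mathbb Ef(X_n)=\mathbb E\varphi_n(\gamma_n)+O(\omega_n)$.

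Finally, $|\varphi_n(p)-\pi(f)|\le\|P_p^n({\rm d}\nu/{\rm d}\pi-1)\|$. For $p\in\Gamma$ we have $0\preceq P_p\preceq I$, and by irreducibility only constants are invariant. So this norm decreases to zero, and Dini's theorem makes the convergence uniform on $\Gamma$. All bounds are uniform over $|f|\le1$. $\square$

## 6. Discussion

For the ARSGS, smoothness, compact support and polynomial ergodicity of any fixed order do not together ensure convergence in all dimensions. A small change of step size does. For example, $a_m=1/((m+1)\log(m+1))$ meets the requirement $\sum a_m=\infty$ of [5] and falls under Theorem 7. It differs from (1) only by logarithmic factors.

The example has limitations. The set where the density is positive is a union of disjoint boxes, and the target depends on the tuning through $N$. We have not optimised the constants, and under (1) the dimension required is extremely large. Theorem 6 makes no claim about the models simulated in [5]. Nor does it address the question posed there of whether the weights converge when the covariance is known.

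**Open problem.** Determine the least dimension in which the ARSGS with tuning (1) can fail on a compactly supported target with an irreducible RSGS. Decide also what happens at the critical step sizes $a_m=c/m$.

## 7. SUPPLEMENTARY MATERIAL

In the proofs of Lemmas 1, 3, 4 and 5, $C$ denotes an absolute constant. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $d$, $K$ and the tuning, but not on the level or the history.

**Proof of Lemma 1.** Let $m_1$ be large and $m_1\le m<m_2$. Write $w=w^m$, $a=a_{m+1}$ and $b=b_{m+1}$. Statements about the eigenvector at index $m+1$ presuppose $m+1<m_2$.

**Step 1. The leading eigenvector.** With $\psi=W^{-1/2}1_T$ we have
$$M_m=R\psi\psi^{\rm T}+E',\qquad|\psi|^2\ge3,\qquad\|E'\|\le5/\epsilon.\tag{9}$$
So the largest eigenvalue $\lambda_m$ is at least $\epsilon^{-7}$, and the others are at most $5/\epsilon$. The estimator is bounded and at least $\epsilon^{14}I$, so $\lambda_m=O(1)$. The inverse of $\widetilde\Sigma$ has unit diagonal, so $M_m\succeq I/(d+1)$. Let $e_m$ be a leading unit eigenvector, and put $s_m=|\langle z_m,e_m\rangle|$.

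We use the Davis–Kahan bound [7] in the following form. If the top eigenvalue of a symmetric matrix is separated from the rest by $G$, then a symmetric perturbation $V$ moves the leading unit eigenvector, up to sign, by at most $C\|V\|/G$.

Here $G\ge\lambda_m/2$. Replacing $w$ by $w'$ multiplies $M(\Sigma,w)$ on both sides by ${\rm diag}(\sqrt{w_i/w_i'})$. Also, $M$ is Lipschitz in $\Sigma$ on the set under consideration. A small change from $(\Sigma,w)$ to $(\Sigma',w')$ thus moves the eigenvector by at most
$$C\epsilon^{-1}\max_{0\le i\le d}|w_i-w_i'|+O(\|\Sigma-\Sigma'\|).\tag{10}$$
In one iteration the maximum is at most $\sqrt d\,a\le\epsilon^{-1/4}b$. The estimator moves by $O(1/m)$, which is $o(b)$ by (T2) and (T3). With a suitable choice of sign,
$$|e_{m+1}-e_m|\le\epsilon^{-2}b .$$

**Step 2. A small overlap grows.** Suppose $s_m\ge\epsilon^3b$, and put $x=\lambda_ms_m\ge\epsilon^{-4}b$. Then
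$$s_{m+1}\ge\frac{x-b}{x+6/\epsilon}-\epsilon^{-2}b .$$
If $x\le6/\epsilon$, the right side is at least $\epsilon x/24\ge2s_m$. Otherwise it is at least $1/3$. Thus $s_{m+1}\ge\min(2s_m,1/3)$, and the hypothesis of this step persists because $b_m$ decreases.

**Step 3. The noise creates an overlap.** Suppose $s_m<\epsilon^3b$. Then $1/(d+1)\le|M_mz_m|\le6/\epsilon$. The vector $\bar z=M_mz_m/|M_mz_m|$ has overlap $O(b)$ with $e_m$, so $\langle\bar z,M_m\bar z\rangle\le6/\epsilon$.

We claim that $|g(\bar z,w)|_1>1/10$. Otherwise the numbers $v_i=\bar z_i/\sqrt{w_i}$ satisfy $|v_i^2-v_0^2|\le1/10$ and $\sum_{i=0}^dw_iv_i^2=1$. Hence $v_i^2\in[0.8,1.2]$ for all $i$. As $T$ has three elements,
$$|\langle\bar z,\psi\rangle|=\Big|\sum_{i\in T}v_i\Big|\ge2\sqrt{0.8}-\sqrt{1.2}>\tfrac12 .$$
By (9), $\langle\bar z,M_m\bar z\rangle\ge R/4-5/\epsilon$, a contradiction.

It follows that $z\mapsto g(z,w)/|g(z,w)|_1$ is Lipschitz near $\bar z$, with constant $O(1)$. Let $\bar w$ be the update of $w$ computed from $\bar z$. Since $z_{m+1}=\bar z+O(b)$, we have $w^{m+1}=\bar w+O(b^2)$. Let $\bar e$ be a leading unit eigenvector of $M(\widehat\Sigma_{(m+1)k},\bar w)$. It is known before $\xi_{m+1}$ is drawn, and (10) gives $e_{m+1}=\pm\bar e+o(b)$.

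Now ${\rm P}(|\langle\xi_{m+1},\bar e\rangle|<\epsilon)\le\epsilon\sqrt{d+1}\le1/3$. By symmetry, with conditional probability at least $1/3$,
$$|\langle M_mz_m+b\xi_{m+1},\bar e\rangle|\ge\epsilon b .$$
On this event $s_{m+1}\ge\epsilon^2b/7-o(b)\ge\epsilon^3b$.

Since $b_m\ge1/m$ eventually, the doubling in Step 2 takes $O(\log m_1)$ iterations. So, with probability at least $1-(2/3)^{\lfloor\sqrt{m_1}\rfloor}$, we have $s_m\ge1/3$ for all $m_1+2\sqrt{m_1}\le m<m_2$. We work with such $m$ on this event.

**Step 4. The weights lock.** The vector $M_mz_m+b\xi_{m+1}$ has length at least $\epsilon^{-7}/4$. By (9), its component orthogonal to $\psi$ has length at most $6/\epsilon$. Thus $z_{m+1}$ is within $C\epsilon^6$ of $\pm\psi/|\psi|$. Since $|g(\psi/|\psi|,w)|_1\ge1$, the normalised direction $\hat g=g/|g|_1$ satisfies
$$|\hat g-h|_1\le C\epsilon^5\le\epsilon,\qquad h_i=I_{\{i\in T\}}\frac{w_i^{-2}}{\sum_{j\in T}w_j^{-2}} .$$

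The projected weights are $w_i'=\max(\epsilon,w_i+a\hat g_i-\theta)$ for some $\theta\ge0$, and $w_0'=\epsilon$ if $\theta>0$. Let $J=\sum_{i\notin T}(w_i-\epsilon)$, the index $0$ included, and define $J'$ in the same way from $w'$. We claim that
$$J'\le\max(J-a/5,0).\tag{11}$$

Indeed, $J-J'=\sum_{i\in T}(w_i'-w_i)\ge a(1-\epsilon)-3\theta$, which suffices if $\theta=0$. If $\theta>0$ and $J'>0$, some $i\in\{1,\dots,d\}\setminus T$ has $w_i'-w_i=a\hat g_i-\theta$. Every other such coordinate $j$ increases by at most $a|\hat g_j|$, and $w_0$ does not increase. Hence $J-J'\ge\theta-a\epsilon$. Adding three times this inequality to the previous one gives $4(J-J')\ge a(1-4\epsilon)$, and (11) follows.

Once the steps have summed to 5, we therefore have $J=0$ permanently. Let $w^*\in\Delta^\epsilon$ equal $(1-(d-2)\epsilon)/3\ge0.3$ on $T$ and $\epsilon$ elsewhere. When $J=0$,
$$\langle h,w-w^*\rangle=\frac13\sum_{\{i,j\}\subset T}(h_i-h_j)(w_i-w_j)\le-\frac19\Big(\max_Tw_i-\min_Tw_i\Big)^2\le-\frac19|w-w^*|^2 .$$
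Here we used that every term is non-positive, and that the extreme values of $h$ on $T$ differ by at least $\frac13(1-\min_Tw_i/\max_Tw_i)$. Projection does not increase distances, so for $a\le\epsilon$,
$$|w'-w^*|^2\le(1-2a/9)\,|w-w^*|^2+3a\epsilon .$$
After further steps summing to 30, we have $|w-w^*|\le1/10$ permanently, so the weights are locked. By (T3), the sum of the $a_m$ between $m_1+2\sqrt{m_1}$ and $(1+\eta)m_1$ tends to infinity. $\square$

**Proof of Proposition 2.** (i) A cell of level $t$ has $c(v)\le\epsilon^{(K-1)t/4-4t}$. Its mass is therefore at most $N\epsilon^{(40r+41)t}$. There are at most $K(K+1)^t$ such cells, each the parent of at most two lighter bridges. For small $\epsilon$,
$$\text{the total mass of level }t\ge1\text{ is at most }N\epsilon^{40(r+1)t}.\tag{12}$$
The root cell has mass $N$, and the rest of level 0 has mass at most $KN\epsilon^{1/2}+K$. This proves (i).

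Below, $C'$ denotes constants that do not depend on $t$, $L$ or $n$.

(ii) At most $4(K+1)^{t+1}$ labels occur up to level $t$. Their intervals have length at least $(K+1)^{-2t}/C'$. Only $2K+2$ coordinates ever have a non-empty label. By (12), the part of $\pi$ on the disjoint boxes of level $t$ has $C^r$ norm at most
$$C'\epsilon^{40(r+1)t}(K+1)^{2t(2K+2+r)} .$$
For small $\epsilon$ this is summable in $t$, which proves (ii).

(iii) Consider first the discrete chain, started at a fixed state. Let $\pi_L$ be the discrete target conditioned on levels at most $L$, and let $P_{p,L}$ be its RSGS kernel. The two chains can be coupled to agree until the unrestricted one exceeds level $L$. By stationarity and (12), this happens within $n$ steps with probability at most $C'n\epsilon^{40(r+1)L}$. The two discrete targets differ by at most $C'\epsilon^{40(r+1)L}$ in total variation.

We bound the spectral gap of $P_{p,L}$ by paths, as in [8]. Join the root hub $o$ to each state $x'$ by following the tree through hubs and bridges, and finishing with at most $d$ moves inside a cell. The path has length at most $C'(L+1)$.

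Each move has flow (mass times transition probability) at least $c(v)/C'$, for some cell $v$ on the path. The mass of $x'$ is at most $N\epsilon^{-38L}c(v)$ for every such $v$. There are at most $C'(K+1)^L$ states. Writing $\mathcal E_L$ for the Dirichlet form of $P_{p,L}$, the Cauchy–Schwarz inequality gives
$${\rm Var}_{\pi_L}(f)\le\sum_{x'}\pi_L(x')\big(f(x')-f(o)\big)^2\le C'(L+1)(K+1)^L\epsilon^{-38L}\mathcal E_L(f)\le C'\epsilon^{-39L}\mathcal E_L(f).$$

The kernel is positive semi-definite, so after $n$ steps the restricted chain is within $C'\exp(-n\epsilon^{39L}/C')$ of $\pi_L$. Choose the least $L$ with $\epsilon^{40L}\le1/n$. Then $n\epsilon^{39L}\ge n^{1/40}/C'$, and the total error is $O(n^{-r})$.

Once every coordinate has been updated, the position within the box has the correct law, independently of the discrete state. Passing to the density therefore adds at most $d(1-\min_ip_i)^n$. $\square$

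**Proof of Lemma 3.** We use the Poisson equation decomposition of [1]. Write $\tau=\tau_t$.

By (P1), a bridge is entered with probability $O(1/\tau)$ per step. By (P3), it is left with probability at least $\epsilon$ per step. The window has length $O(\tau)$, so the expected time spent on bridges is $O(1)$.

Off the bridges, each scalar entry of the summands has the form $f_j(y)$ with $\nu_j(f_j)=0$. Let $P^{(j)}_p$ be the RSGS kernel of $\nu_j$, which is irreducible on the finite set $\mathcal Y$. The centred solution of $G-P_p^{(j)}G=f_j$ is bounded and Lipschitz in $p$ on the probability vectors with entries at least $\epsilon$. Let $G_p$ equal this solution on cells of type $j$, and zero on bridges. By (P1), on the cells of the room,
$$f_j=G_p-P_pG_p+O(1/\tau).$$

Sum this identity along the chain, using the current weights at each step. The sum splits into three parts.

- A martingale with bounded increments. Its maximum modulus has expectation $O(\sqrt\tau)$ by Doob's inequality.
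- Boundary terms, bridge terms and the accumulated $O(1/\tau)$ errors. Their total modulus has expectation $O(1)$.
- A term due to changes of the weights. By (T2), it is $O(\sum_{m\le u_t+1}b_m)=o(\tau)$.

Since $\tau\ge N$, Markov's inequality completes the proof. $\square$

**Proof of Lemma 4.** Write $\tau=\tau_t$. Let $S$ be a stopping time within the visit, and let $H$ count the times in $[S,S')$ at which the chain is at a hub.

All selection probabilities are at least $\epsilon$. By (P2) and (P3), from a hub the next two steps cross the spare edge with probability at least $\epsilon^2/(4\tau)$. This can happen only once during the visit, so $\mathbb EH\le4\tau/\epsilon^2$.

If $S'-S>u_t$ and the event of Lemma 3 holds, then $H\ge\epsilon^{-3}\tau/3$. Hence
$${\rm P}(S'-S>u_t)\le12\epsilon+o(1)\le13\epsilon .$$
Iterating gives the tail bound, and thus $\mathbb ED\le2\epsilon^{-3}\tau$. By (P1), the bridge to the parent room is entered with probability at most $(2\epsilon^4/\tau)\,\mathbb ED\le4\epsilon$. $\square$

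**Proof of Lemma 5.** Write $\tau=\tau_t$, and let $\mathcal A$ be the event of Lemma 3. We divide the visit into stages. Stage $j$ starts in cell $j$ at a time $\sigma_j$, with $\sigma_1=S$. It ends at the first time $\zeta_j$ at which one of the following happens:

- the chain reaches the cell at the far end of the main edge;
- it enters a bridge other than the main bridge of cell $j$;
- $\lceil\epsilon^{-1/4}\tau\rceil$ steps have passed.

The stage *succeeds* in the first case, and then $\sigma_{j+1}=\zeta_j$. It suffices to show that, for each $j\le K$, the first failure occurs at stage $j$ with probability at most $400\epsilon^{1/4}$. If the earlier stages succeed, then $\sigma_j+\lceil\epsilon^{-1/4}\tau\rceil\le\tau/\epsilon$.

**Step 1. The estimator.** Let $\sigma_j+\epsilon\tau/2\le n<\zeta_j$. Let $\kappa_l$ be the time spent in stage $l$ before $n$, divided by $n$. Then $\kappa_j\ge\epsilon^2/2$ and $\frac12\le\sum_l\kappa_l\le1$. Put $\Sigma^*=\sum_{l\le j}\kappa_l\Sigma_l$.

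We have $S\le\epsilon^{30}\tau$, $n\ge\epsilon\tau/2$, and $|X_i-Y_i|\le\sqrt d\,\epsilon^{30}$ at all times $i$. Hence, on $\mathcal A$,
$$\|\widehat\Sigma_n-\Sigma^*\|\le Cd\epsilon^{29}\le\epsilon^{28}.\tag{13}$$

By (2), $\frac12\epsilon^{13}I\preceq\Sigma^*\preceq I$. The matrix $\Sigma^*$ is diagonal apart from blocks $\alpha I+\beta11^{\rm T}$ on $T_1,\dots,T_j$. On $T_l$ with $l<j$, we have $\beta\le\epsilon^3\le\kappa_j/4\le\alpha$. On $T_j$, we have $\alpha\le\epsilon^{13}$ and $\beta\ge\epsilon^5/2$. The inverse of such a block has diagonal entries
$$\frac{\alpha+2\beta}{\alpha(\alpha+3\beta)}\in\Big[\frac2{3\alpha},\frac1\alpha\Big].$$
Therefore $\widetilde{\Sigma^*}=R\,1_{T_j}1_{T_j}^{\rm T}+E$, with $R\ge\epsilon^{-8}/3$ and $\|E\|\le4$.

By (13), $(1-2\epsilon^{15})\Sigma^*\preceq\widehat\Sigma_n\preceq(1+2\epsilon^{15})\Sigma^*$. So the diagonal entries of the two inverses agree up to a relative error $C\epsilon^{15}$. Since $\|\widetilde{\Sigma^*}\|\le2\epsilon^{-13}$, replacing $\Sigma^*$ by $\widehat\Sigma_n$ changes the rescaled matrix by at most $C\epsilon^2\le1$. Thus $\widehat\Sigma_n$ is $T_j$-dominated.

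**Step 2. The weights.** Apply Lemma 1 with $\eta=\epsilon^2/4$ and the least $m_1$ such that $(m_1+1)k\ge\sigma_j+\epsilon\tau/2$. This index is known at time $\sigma_j$ and tends to infinity with $N$. Also $(1+\eta)m_1k\le\sigma_j+3\epsilon\tau/4$. So, outside an event of probability $o(1)$, the event $\mathcal A$ holds and the weights in use are $T_j$-locked at all times in $[\sigma_j+\epsilon\tau,\zeta_j)$.

**Step 3. The exit.** By (P1), a wrong bridge is entered in the first $\lceil\epsilon\tau\rceil$ steps of the stage with probability at most $4\epsilon^{1/2}$.

Under locked weights, $p_i\le2\epsilon$ for $i\notin T_j$. A wrong bridge is then entered with probability at most $8\epsilon^{1/2}/\tau$ per step, which contributes at most $16\epsilon^{1/4}$ over the stage.

Finally, let $H$ count the times in $[\sigma_j+\epsilon\tau,\zeta_j)$ at which the chain is at the hub and the weights are locked. At such a time the selection probabilities on $T_j$ are at least $1/5$. For large $N$, they are at least $1/6$ one step later. By (P2) and (P3), the next two steps cross the main edge with probability at least $1/(120\tau)$. This happens at most once, so $\mathbb EH\le120\tau$.

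If the stage runs out of time and the conclusion of Step 2 holds, then $H\ge\epsilon^{-1/4}\tau/3$. This has probability at most $360\epsilon^{1/4}$. The failure probabilities add up to
$$4\epsilon^{1/2}+376\epsilon^{1/4}+o(1)\le400\epsilon^{1/4}.\qquad\square$$

**Proof of Lemma 8.** We follow the standard resolvent method for perturbations of quadratic forms [9]. The case $l=0$ is immediate, so let $l\ge1$.

Put $A=A_{p^\circ}$, so that $0\preceq A\preceq I$ and $\epsilon[f]^2\le\|A^{1/2}f\|^2\le[f]^2$. By the Cauchy–Schwarz inequality,
$$|\langle(A_p-A)f,f'\rangle|\le\tfrac16\|A^{1/2}f\|\,\|A^{1/2}f'\| .$$
Hence $A_p=A^{1/2}(I+B)A^{1/2}$ for some $B$ with $\|B\|\le1/6$.

Let
$$\Omega=\{|\mu|<1/l\}\cup\{0<|\mu|<3/2,\ |\arg\mu|<30^\circ\}\subset\mathbb C .$$
For $\mu\notin\Omega$ and $x\in[0,1]$, we have $|x-\mu|\ge\max(x,|\mu|)/3$. So $\mathcal R=(A-\mu)^{-1}$ satisfies
$$\|\mathcal R\|\le3/|\mu|,\qquad\|A^{1/2}\mathcal R\|\le3/|\mu|^{1/2},\qquad\|A\mathcal RB\|\le1/2 .$$
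A Neumann series shows that $A_p-\mu$ is invertible and that
$$A^{1/2}(A_p-\mu)^{-1}=(I+A\mathcal RB)^{-1}A^{1/2}\mathcal R .$$
Consequently,
$$[(A_p-\mu)^{-1}f]\le C\min\big\{[f]/|\mu|,\ \|f\|/|\mu|^{1/2}\big\}.$$

On $\partial\Omega$ we have $|1-\mu|^l\le Ce^{-l|\mu|/10}$. The operator $P_p^l$ is the Cauchy integral of $(1-\mu)^l(\mu-A_p)^{-1}$ over $\partial\Omega$. The integrals of $e^{-l|\mu|/10}|\mu|^{-1}$ and $e^{-l|\mu|/10}|\mu|^{-1/2}$ over this contour are at most $C$ and $Cl^{-1/2}$, respectively. This gives the first bound.

The adjoint of $P_p$ is $P_{\bar p}$, so the first bound implies $\|P_p^jA^{1/2}\|\le C/\sqrt{j+1}$. The second bound now follows from
$$A_pP_p^lf=P_p^{\lceil l/2\rceil}A^{1/2}\,(I+B)\,A^{1/2}P_p^{\lfloor l/2\rfloor}f.\qquad\square$$
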